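# Decidability for Finitely Ambiguous Entailments of Symbolic Heaps with Arrays and Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entailments of symbolic heaps with Presburger arithmetic, arrays, singly- and doubly-linked list segments, and existential quantifiers. Earlier decision procedures for such entailments restrict the positions in which existential variables may occur. We allow them in every position and restrict instead the *ambiguity*, which is the maximal number of ways in which the succedent can read one model of the antecedent. Our first result is that validity is decidable for entailments of finite ambiguity. This class strictly contains both decidable classes of Kimura and Tatsuta, and also that of Brotherston, Gorogiannis and Kanovich. The main tool is an unroll collapse property that tolerates existential quantifiers, with a bound polynomial in the number of atoms and the ambiguity. Our second result is that one can decide whether a given entailment has finite ambiguity.

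## 1. Introduction

Verifiers based on separation logic [15] commonly express their assertions as symbolic heaps and reduce their proof obligations to entailments. For low-level programs these assertions need arrays, linked lists and pointer arithmetic together. They also need existential quantifiers, which name the values stored in memory.

For this combination, decidability is known under three different conditions on the succedent.

- Brotherston et al. [8] treat list-free entailments in which no existential variable occurs in the contents of a points-to atom.
- Kimura and Tatsuta [11] treat list-free entailments in which no existential variable occurs in the size of an array.
- The same paper [11] treats entailments with arrays and lists that have no existential variables in spatial atoms. Its method, the *unroll collapse* of Berdine et al. [3], replaces each list in the antecedent by a few short lists. Kimura and Tatsuta point out that this method breaks down under existential quantifiers.

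None of these conditions admits a buffer whose length is stored in its header, or an assertion that singles out the last cell of a list. Yet in both cases the heap leaves no choice for the existential variables. This suggests a question. Is it enough for decidability that the existential variables have few possible values on each heap, wherever they occur?

We answer this question affirmatively. A *reading* of a heap consists of a disjunct of the succedent that holds in it, together with the values that its list atoms and its existentially quantified points-to contents take there (Definition 3.1). The *ambiguity* of an entailment is the supremum of the number of readings over all models of the antecedent.

The first main theorem says that validity is decidable for entailments of finite ambiguity. Each of the three conditions above implies finite ambiguity, so the theorem gives them a common explanation. It also covers entailments that have existential variables in array sizes, cell contents and list arguments at the same time.

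The proof restores unroll collapse. We show that an invalid entailment of finite ambiguity has a countermodel whose lists are short and whose arrays are constant outside a few cells. The basic idea is as follows. Suppose that a countermodel can be simplified at many independent places, and that each simplification makes the succedent true. Then performing many of them together produces too many readings. The difficulty is that a list of the succedent can run through all of these places, which destroys their independence. We overcome it by first reordering a long path so that its pieces are interleaved in the address space.

The second main theorem says that finiteness of the ambiguity is decidable. So our condition, although semantic, defines a decidable class of entailments. The proof separates the question into one about heaps, which we settle by Ramsey's theorem, and one about chains of solutions of linear inequalities.

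Among related work, [8] and [11] are the closest. Su et al. [17] decide entailments with arrays and lists of contiguous chunks when the succedent is quantifier-free. Antonopoulos et al. [2] decide existential entailments for lists without arithmetic. Bradley et al. [7] and Alberti et al. [1] decide quantified array formulas under syntactic restrictions. Our class does not subsume these four results, and they do not subsume ours.

Several of our ideas have counterparts elsewhere. Bounding ambiguity to simplify an inclusion problem, and deciding whether such a bound exists, are classical for finite automata [16, 18]. Lemma 4.2 adapts arguments on unambiguous certificates and block sensitivity [5, 13]. The contraction of list cells in Section 5.2 is standard for lists without arrays (see [2]), and Lemma 6.1 follows Ramsey's argument for universal sentences [14]. Bergsträßer et al. [4] decide the existence of infinite cliques in linear arithmetic, whereas we need arbitrarily long finite ones. Our Lemma 6.2 for that purpose borrows from lexicographic ranking [6] and from the analysis of fast-growing sequences in [9].

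Section 2 fixes the logic, and Section 3 defines ambiguity and compares it with the earlier conditions. Section 4 proves unroll collapse. Sections 5 and 6 prove the first and the second main theorem, and Section 7 concludes.

## 2. Separation Logic with Arrays and Lists

This section recalls the system of [11], with existential quantifiers allowed together with lists.

### 2.1. Syntax

Terms $t$ are built from variables and natural numbers by $+$. A *pure formula* $\Pi$ is any formula of Presburger arithmetic. *Spatial formulas* are given by
$$\Sigma ::= \mathrm{Emp}\mid t\mapsto(t,t)\mid \mathrm{Arr}(t,t)\mid \mathrm{ls}(t,t)\mid \mathrm{dll}(t,t,t,t)\mid \Sigma*\Sigma .$$
An *atom* is a points-to, array, $\mathrm{ls}$ or $\mathrm{dll}$ formula. The last two kinds are *list atoms*. An *entailment* has the form
$$E:\qquad \Pi\wedge\Sigma\ \vdash\ \{\exists\vec y_i(\Pi_i\wedge\Sigma_i)\}_{i\in I},$$
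where $I$ is finite and the succedent is read as a disjunction. We call $\vec y_i$ the *existential variables* and assume that they differ from the free variables of $E$. As usual, existential quantifiers of the antecedent have been dropped.

Cells have two fields. For list-free entailments, all our proofs work for any fixed number of fields, simply by omitting the parts about lists.

### 2.2. Semantics

A *store* $s$ maps variables to $\mathbb N$. A *heap* $h$ is a finite partial function from $\mathbb N\setminus\{0\}$ to $\mathbb N^2$. The elements of $\mathrm{Dom}(h)$ are its *cells*, and we write $h(c)=(\mathrm{next}(c),\mathrm{prev}(c))$.

A *path* is a sequence $(c_1,\dots,c_l)$ of distinct cells with $\mathrm{next}(c_j)=c_{j+1}$ for $j<l$. It is *doubly linked* if also $\mathrm{prev}(c_{j+1})=c_j$ for $j<l$. A *segment* of a sequence is a contiguous subsequence.

The *footprints* of an atom in $(s,h)$ are as follows, where terms stand for their values.

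- $\mathrm{Arr}(t,u)$ has the footprint $[t,u]$ if $t\le u$ and $[t,u]\subseteq\mathrm{Dom}(h)$.
- $t\mapsto(u,v)$ has the footprint $(t)$ if $h(t)=(u,v)$.
- $\mathrm{ls}(t,u)$ has the empty footprint if $t=u$. Every nonempty path with $c_1=t$ and $\mathrm{next}(c_l)=u$ is also a footprint.
- $\mathrm{dll}(t,u,v,w)$ has the empty footprint if $t=u$ and $v=w$. Every nonempty doubly linked path with $c_1=t$, $\mathrm{next}(c_l)=u$, $c_l=v$ and $\mathrm{prev}(c_1)=w$ is also a footprint.

We have $s,h\models\Pi\wedge\Sigma$ if $s\models\Pi$ and one can choose a footprint for each atom of $\Sigma$ so that these footprints partition $\mathrm{Dom}(h)$. This is the semantics obtained by unfolding the inductive definitions of [11]. In particular, lists may be cyclic.

A *countermodel* of $E$ is a model of the antecedent that satisfies no disjunct of the succedent. The entailment is *valid* if it has no countermodel.

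We say that a path $F$ *cuts* a sequence $Z$ if they share a cell but $Z$ is not a segment of $F$.

**Lemma 2.1.**

1. In a given heap, an atom with given argument values has at most two footprints.
2. If $Z_1\cdots Z_k$ and $F$ are paths of the same heap, then $F$ cuts at most three of the $Z_j$.

*Proof.* (1) Only list atoms need attention. A footprint is an initial part of the sequence $t,\mathrm{next}(t),\dots$ that stops just before an occurrence of $u$. Its cells are distinct, so this occurrence is the first or the second one.

(2) Let $P=Z_1\cdots Z_k$. Once $F$ meets $P$, it follows $P$ until it reaches the last cell of $P$ or its own last cell. Hence the common cells form at most two maximal common segments. Every $Z_j$ that is cut contains the first cell of one of them or the last cell of $F$. ∎

## 3. Ambiguity of Entailments

This section introduces our condition and compares it with the known ones.

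### 3.1. Readings

A points-to atom $t\mapsto(u,v)$ of the succedent is *closed* if $u$ and $v$ contain no existential variable. Its address $t$ may contain them. The other points-to atoms and all list atoms of the succedent are *open*. Arrays are neither open nor closed.

**Definition 3.1.** A *match* of $(s,h)$ consists of an index $i\in I$, a store $s'$ that differs from $s$ only on $\vec y_i$, and a choice of footprints showing $s',h\models\Pi_i\wedge\Sigma_i$. Its *reading* consists of $i$ and the values under $s'$ of all arguments of the open atoms of $\Sigma_i$.

The *ambiguity* $\mathrm{amb}(E)\in\mathbb N\cup\{\infty\}$ is the supremum, over all models $(s,h)$ of the antecedent, of the number of distinct readings of matches of $(s,h)$.

Thus a model of the antecedent is a countermodel exactly when it has no match. Two matches that differ only in the placement of arrays and closed atoms have the same reading.

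**Example 3.2.** (i) Two consecutive records, each prefixed by its length, are described by
$$\exists uv\,\bigl(x\mapsto(u,0)*\mathrm{Arr}(x{+}1,x{+}u)*x{+}u{+}1\mapsto(v,0)*\mathrm{Arr}(x{+}u{+}2,x{+}u{+}v{+}1)\bigr).$$
Every entailment with this succedent has ambiguity at most 1.

(ii) The entailment
$$\mathrm{ls}(x,w)*w\mapsto(v,0)*\mathrm{ls}(v,w)\ \vdash\ \exists yzd\,\bigl(\mathrm{ls}(x,y)*y\mapsto(z,d)*\mathrm{ls}(z,y)\bigr)$$
has ambiguity 1, since $y$ must be the cell at which the path from $x$ enters its cycle.

(iii) Suppose that an interior pointer $p$ lies in a block of size 16 whose header is on a list. This is expressed by
$$\exists yzd\,\bigl(y\le p<y+16\wedge\mathrm{ls}(x,y)*y\mapsto(z,d)*\mathrm{ls}(z,0)\bigr).$$
This succedent gives ambiguity at most 16, since $y$ determines $z$ and $d$.

### 3.2. Other Conditions for Decidability

**Proposition 3.3.** Suppose that no list atom of the succedent of $E$ contains an existential variable, and that each disjunct satisfies one of the following conditions.

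- (a) All its points-to atoms are closed.
- (b) All its arrays have the form $\mathrm{Arr}(t,t+u)$, where $u$ contains no existential variable.

Then $\mathrm{amb}(E)$ is finite.

*Proof.* Fix $(s,h)$ and a disjunct with $k$ atoms. Under (a) it has at most one reading.

Under (b), choose the footprints of the list atoms, in at most $2^k$ ways, and the order of the other atoms by address, in at most $k!$ ways. The sizes of these other atoms are determined by $s$. So their footprints are determined as successive blocks of the remaining cells, and the heap then determines the reading. ∎

The class of [8] and the quantifier-free class of [11] satisfy (a). The list-free class of [11] satisfies (b). No entailment in Example 3.2 satisfies the hypothesis of the proposition. The same holds for example (iv) of [11, Section 3.4], given there as lying outside both list-free classes; its ambiguity is 3.

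**Remark 3.4.** Finite ambiguity cannot be relaxed to "at most one reading per cell". This follows from a standard encoding of computations (compare [7]).

Code the configurations of a two-counter machine [12] by numbers, so that the step function $f$ and the set $H$ of halting configurations are Presburger definable. Let $f$ fix $H$ pointwise, and let $a$ be the initial configuration. With one field per cell, consider
$$\begin{aligned}&H(w)\wedge\mathrm{Arr}(1,1)*2\mapsto a*\mathrm{Arr}(3,x)*x{+}1\mapsto w*\mathrm{Arr}(x{+}2,x{+}2)\\ &\quad\vdash\exists yuv\,\bigl(v\ne f(u)\wedge\mathrm{Arr}(1,y)*y{+}1\mapsto u*y{+}2\mapsto v*\mathrm{Arr}(y{+}3,x{+}2)\bigr).\end{aligned}$$
A reading is determined by $y$. The countermodels store a halting run in the cells $2,\dots,x+1$, so validity is undecidable for such entailments.

## 4. Unroll Collapse

This section proves that finite ambiguity guarantees countermodels with a short description. Throughout, $E$ has at most $n$ atoms and $\mathrm{amb}(E)\le m$, where $n,m\ge1$.

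**Proposition 4.1 (Unroll Collapse).** There is a polynomial $B(n,m)$ with the following property. If $E$ has a countermodel $(s,h_0)$, then it has a countermodel $(s,h)$ and a value $e\notin\mathrm{Dom}(h)$ such that all but at most $B(n,m)$ cells of $h$ lie in arrays of the antecedent and contain $(e,e)$.

In particular, the lists of the antecedent need to be unrolled at most $B(n,m)$ times.

We fix $s$ and $h_0$ and use the following notions.

- $A$ is the set of addresses covered by the arrays of the antecedent.
- A number is *named* if it is the value of a content term of a closed atom. There are at most $2n$ named numbers.
- $e$ is a fixed number that is neither named nor in $\mathrm{Dom}(h_0)$.
- A cell is *blank* if it lies in $A$ and contains $(e,e)$.
- The *weight* of a heap is the number of its non-blank cells.

All heaps in this section have their domains inside $\mathrm{Dom}(h_0)$. Hence a path contains at most one blank cell, which is then its last cell. A blank cell is never the footprint of a closed atom.

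### 4.1. Independent Modifications

The next lemma is the only place where the bound $m$ is used. The heap $g_J$ in it should be thought of as the result of applying to $g$ the modifications whose indices are in $J$. Put
$$\nu(d)=2dnm(2dn+1)+1 .$$

**Lemma 4.2.** Let $g_J$, for $J\subseteq\{1,\dots,\nu(d)\}$, be models of the antecedent. For each $J$, let it be specified which indices each path of $g_J$ *hits*. Say that an atom of a match hits $j$ if it is not an array and its footprint hits $j$. Assume the following.

- **(S1)** Each atom of each match of $g_J$ hits at most $d$ indices.
- **(S2)** Suppose that $J\neq\emptyset$, that $l\notin J$, and that no atom of some match of $g_J$ hits $l$. Then $g_{J\cup\{l\}}$ has a match of the same disjunct in which every atom hits the same indices as before.
- **(S3)** In every match of $g_{\{j\}}$, some open atom hits $j$.

Then some $g_{\{j\}}$ is a countermodel.

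*Proof.* Suppose that each $g_{\{j\}}$ has a match $\mu_j$. Draw an edge from $j$ to $l\ne j$ if an atom of $\mu_j$ hits $l$. By (S1), all out-degrees are at most $dn$, so every nonempty subgraph has a vertex of total degree at most $2dn$. Choosing such vertices greedily gives an independent set $J$ with
$$|J|\ge \nu(d)/(2dn+1)>2dnm .$$

Let $j\in J$. Starting from $\mu_j$, apply (S2) once for each other element of $J$. By (S3), we obtain a match of $g_J$ in which an open atom hits $j$.

On the other hand, $g_J$ has at most $m$ readings. Each reading gives argument values for at most $n$ open atoms, and each of these has at most two footprints by Lemma 2.1. By (S1), at most $2dnm$ indices are therefore hit by open atoms of matches of $g_J$. This contradicts $|J|>2dnm$. ∎

### 4.2. Relinking

Let $Z$ be a path with at least two cells. Let $Z'$ be a sequence of distinct cells of $Z$ with the same first cell and the same last cell as $Z$. *Relinking $Z$ to $Z'$* changes the heap as follows.

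- The cells of $Z$ outside $Z'$ are deallocated.
- In each cell of $Z'$ except the last, $\mathrm{next}$ is set to the following cell of $Z'$.
- In each cell of $Z'$ except the first, $\mathrm{prev}$ is set to the preceding cell of $Z'$ if $Z$ was doubly linked, and to $e$ otherwise.

**Lemma 4.3.**

1. Replacing $Z$ by $Z'$ is a bijection from the footprints of a list atom in the old heap that have $Z$ as a segment to its footprints in the new heap that have $Z'$ as a segment.
2. If no cell of $Z$ is named, then in the new heap no cell of $Z'$ is the footprint of a closed atom.

*Proof.* (1) The sequence $Z'$ is a path of the new heap, and it is doubly linked exactly when $Z$ was. The two end cells are unchanged, as are $\mathrm{prev}$ of the first and $\mathrm{next}$ of the last.

(2) Each cell of $Z'$ has a field whose value is $e$ or a cell of $Z$. Such a value is not named. ∎

### 4.3. Proof of Unroll Collapse

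Among the countermodels with store $s$ and domain inside $\mathrm{Dom}(h_0)$, let $h$ have minimal weight. Fix footprints showing that $h$ satisfies the antecedent. Call a path *plain* if it has no named cell and it either lies in $A$ or is a segment of the footprint of a list atom of the antecedent. Put
$$\nu=\nu(3),\qquad r=2n+1,\qquad M=\nu(\nu r+2).$$

The key step is the next lemma. We reorder part of a long plain path into $\nu$ *columns* that are interleaved in the address space. After that, erasing one column prevents lists from covering any other column. Likewise, thinning out one column prevents arrays from covering any column. In both situations the columns become independent in the sense of Lemma 4.2.

**Lemma 4.4.** The heap $h$ has no plain path with $M$ cells.

*Proof.* Suppose that $P$ is such a path. We first reorder it, and then lower the weight.

**Reordering.** Divide $P$ into $\nu$ successive *zones* of $\nu r+2$ cells. For a zone $Z$, let $a_1<\dots<a_{\nu r}$ be its cells other than the first and the last, sorted by address. Define
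$$C_j=(a_j,\ a_{\nu+j},\ \dots,\ a_{(r-1)\nu+j})\qquad(1\le j\le\nu).$$
Let $Z'$ consist of the first cell of $Z$, then $C_1\cdots C_\nu$, and then the last cell of $Z$.

Let $h_J$ be obtained from $h$ by relinking $Z$ to $Z'$ for each zone with index in $J$. It satisfies the antecedent, because $P$ lies in $A$ or because of Lemma 4.3(1). Say that a path of $h_J$ hits $j$ if it cuts the $j$-th zone in its current order.

Condition (S1) with $d=3$ is Lemma 2.1(2).

Suppose that no atom of a match hits $l$. Then the $l$-th zone is either covered by arrays or is a segment of one list footprint. In both cases the match survives when this zone is switched from either order to the other, and each atom hits the same indices as before. This gives (S2).

It also shows that every match of $h_{\{j\}}$ has an atom that hits $j$, because $h$ has no match. This atom is open by Lemma 4.3(2), which gives (S3).

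By Lemma 4.2, some $g=h_{\{j\}}$ is a countermodel. Its weight is at most that of $h$. Indeed, only the last cell of $P$ can be blank in $h$. In that case its zone is not doubly linked, so the cell stays blank.

The heap $g$ has a plain path $Q=C_1\cdots C_\nu$. No cell of $Q$ is blank, since each points to a cell. By construction:

$(*)$ Between the addresses of two successive cells of a column lies a cell of every other column.

**Case 1: $Q$ lies in $A$.** Let $g_J$ be obtained from $g$ by making all cells of the columns $C_j$, $j\in J$, blank. It satisfies the antecedent. Say that a path hits $j$ if it meets $C_j$.

We claim that, for $J\ne\emptyset$, no footprint of a non-array atom in a match of $g_J$ contains a whole column $C_l$. For $l\in J$ this holds because a path has at most one blank cell. For $l\notin J$, suppose otherwise and take $j\in J$. By $(*)$, an array of the match that contained two cells of $C_j$ would overlap $C_l$. No other footprint contains two blank cells either. So the $r$ cells of $C_j$ belong to $r$ different atoms, contradicting $r>n$.

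Every path of $g_J$ is a path of $g$. By the claim, a non-array footprint cuts every column that it meets. So Lemma 2.1(2) gives (S1) with $d=3$; note that $g_\emptyset=g$ has no match.

A column that is not hit is covered by arrays, so its contents do not matter to the match. This gives (S2). It also shows that every match of $g_{\{j\}}$ hits $j$, since $g$ has no match. The atom that does so contains a blank cell and is therefore open. This gives (S3).

Hence some $g_{\{j\}}$ is a countermodel, and its weight is smaller than that of $h$. This is a contradiction.

**Case 2: $Q$ is a segment of a list of the antecedent.** Let $C_j'$ consist of the $n+1$ cells in odd positions of $C_j$. Let $g_J$ be obtained from $g$ by relinking $C_j$ to $C_j'$ for $j\in J$. It satisfies the antecedent by Lemma 4.3(1). Say that a path hits $j$ if it cuts the current form of the $j$-th column. Lemma 2.1(2) again gives (S1) with $d=3$.

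Let $j\in J$, and let $l$ be any index, possibly equal to $j$. For odd $q<r-1$, the address $a_{q\nu+j}$ is deallocated in $g_J$, and
$$a_{(q-1)\nu+l}<a_{q\nu+j}<a_{(q+1)\nu+l}.$$
So the $n+1$ cells of $C_l'$ are pairwise separated by unallocated addresses. They cannot be covered by $n$ arrays.

Consequently, when $J\ne\emptyset$, a column that is not hit by a match is a segment of one list footprint. By Lemma 4.3(1), the match survives when this column is shortened or restored. This gives (S2). Together with Lemma 4.3(2) and the fact that $g$ has no match, it also gives (S3).

Hence some $g_{\{j\}}$ is a countermodel. It has $n$ fewer non-blank cells than $g$, which is a contradiction. ∎

*Proof of Proposition 4.1.* Put $K=n(2n+1)M$ and $L=(K+2n+1)M$.

Removing the named cells from a list footprint of the antecedent leaves at most $2n+1$ plain paths. By Lemma 4.4, this footprint has fewer than $(2n+1)M$ cells. So $h$ has at most $K$ cells outside $A$.

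Removing from an arbitrary path the named cells and the cells outside $A$ leaves at most $K+2n+1$ plain paths. So every path of $h$ has fewer than $L$ cells.

Now suppose that $A$ contains $\nu(L)$ distinct non-blank cells $c_1,c_2,\dots$. Let $h_J$ be obtained by making $c_j$ blank for $j\in J$, and say that a path hits $j$ if it contains $c_j$. Every path of $h_J$ is a path of $h$, so (S1) holds with $d=L$. Conditions (S2) and (S3) hold as in Case 1. Lemma 4.2 gives a countermodel of smaller weight, which is a contradiction.

Therefore we can take $B(n,m)=K+\nu(L)$. ∎

For list-free entailments only the last step is needed, with $d=1$. The bound is then $n+\nu(1)=O(n^2m)$.

**Example 4.5.** The bound must depend on $m$. The entailment
$$\mathrm{ls}(1,0)\ \vdash\ \exists yzd\,\bigl(y\le m\wedge z\ne y+1\wedge\mathrm{ls}(1,y)*y\mapsto(z,d)*\mathrm{ls}(z,0)\bigr)$$
has four atoms and ambiguity at most $m$. Its countermodels are the lists that begin with $1,2,\dots,m+1$. For $m\ge2$, testing only lists of lengths 0 and 2, which suffices in the quantifier-free case [11], would miss all of them.

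## 5. Decision Procedure

This section translates an entailment with a known ambiguity bound into Presburger arithmetic. It then shows how to find such a bound.

### 5.1. Translation

**Proposition 5.1.** From $E$ and $m\ge\mathrm{amb}(E)$ one can compute a Presburger formula that defines the set of stores under which $E$ has no countermodel. The computation takes time polynomial in the size of $E$ and in $m$.

*Proof.* We may assume $m\ge1$. Let $B=B(n,m)$. A *table* consists of a value $e$ and at most $B$ distinct addresses, each with a pair of contents. It is represented by $3B+2$ variables.

A table describes the heap whose domain consists of $A$ and the listed addresses, and whose unlisted cells contain $(e,e)$. We require that $0$ and $e$ are not in this domain. This requirement, the domain, and the relation $h(x)=(u,v)$ are all Presburger definable from the table and the store.

Every path of such a heap has at most $B+1$ cells. So the satisfaction of a symbolic heap can be expressed as follows.

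- Quantify existentially over its bound variables, and over a length and $B+1$ addresses for each list atom.
- Assert the pure part and the footprint conditions of Section 2.2.
- Assert that every cell lies in exactly one footprint.

The required formula says that no table describes a heap that satisfies the antecedent and falsifies all disjuncts. It has polynomial size, and it is correct by Proposition 4.1. ∎

### 5.2. Common Models

To count readings, we must decide whether several spatial formulas hold of the same heap. Here a list of one formula may run through an array of another.

Let $\Theta_1,\dots,\Theta_p$ be spatial formulas with given argument values. Let $V$ be a finite set that contains $0$ and these values. For $Y\supseteq V$, a *$Y$-model* is a heap with domain inside $Y$, together with a footprint for each non-array atom, such that the following holds for each $q$:

- Every array $\mathrm{Arr}(t,u)$ of $\Theta_q$ has $t\le u$.
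- The sets $[t,u]\cap Y$ for these arrays and the footprints of the other atoms of $\Theta_q$ partition the domain.

An $\mathbb N$-model is thus a common model of the formulas.

**Lemma 5.2.** Let a $Y$-model be given, and let $c\in Y\setminus V$.

1. There is a $(Y\setminus\{c\})$-model whose domain and footprints are obtained by deleting $c$.
2. If $c+1\notin Y$, there is a $(Y\cup\{c+1\})$-model.

*Proof.* In (2), note that $c$ and $c+1$ lie in the same array intervals, since neither is in $V$. So if $c$ is unallocated, nothing has to be changed in either part.

Let $c$ be a cell. Since $c\notin V$, it is not the first cell of the footprint of a non-array atom, and it is not the last cell of a $\mathrm{dll}$ footprint. Moreover, an atom can require a field to have the value $c$ only as an internal link of a list footprint that contains $c$.

(1) Deallocate $c$. Replace the value $c$ by $\mathrm{next}(c)$ in all first fields, and by $\mathrm{prev}(c)$ in all second fields. Every list through $c$ now skips it, and the other footprints are unaffected.

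(2) Replace the value $c$ by $c+1$ in all second fields. Then allocate $c+1$ with contents $(\mathrm{next}(c),c)$, and finally set $\mathrm{next}(c)=c+1$. Every list through $c$ now continues through $c+1$, and the other footprints are unaffected. ∎

Put $X=V\cup\{v+1\mid v\in V\}$. A *skeleton* consists of a set $D\subseteq X\setminus\{0\}$ and, for each list atom, a sequence of distinct elements of $X$, subject to three conditions.

- **(K1)** The two conditions for an $X$-model hold with domain $D$, where the sequences serve as footprints of the list atoms and $t\mapsto(u,v)$ has footprint $(t)$.
- **(K2)** The sequence of $\mathrm{ls}(t,u)$ starts with $t$, or it is empty and $t=u$. The sequence of $\mathrm{dll}(t,u,v,w)$ starts with $t$ and ends with $v$, or it is empty and $t=u$ and $v=w$.
- **(K3)** The footprint conditions of Section 2.2 do not require any field to have two different values.

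Skeletons are exactly the domains and footprints of $X$-models, since unconstrained fields can be filled arbitrarily.

**Lemma 5.3.** The formulas $\Theta_1,\dots,\Theta_p$ have a common model if and only if they have a skeleton.

*Proof.* From a common model, delete the cells outside $X$ by Lemma 5.2(1).

Conversely, start from an $X$-model and put $Y=X$. As long as some array interval has an element outside $Y$, let $c+1$ be the least such element. Since $c+1\notin X$, we have $c\notin V$, and $c$ lies in the same interval. So $c\in Y\setminus V$, and Lemma 5.2(2) adds $c+1$ to $Y$. After finitely many steps we have a common model. ∎

By the *order type* of a tuple we mean the collection of all comparisons $<$, $=$, $>$ between its entries. The existence of a skeleton depends only on the order type of the numbers $t$ and $t+1$, where $t$ ranges over $0$ and the arguments. For each order type it is decided by a finite search.

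**Proposition 5.4.** Given $E$ and $m$, it is decidable whether $\mathrm{amb}(E)\le m$.

*Proof.* We have $\mathrm{amb}(E)>m$ exactly when the antecedent and some $m+1$ disjuncts have a common model with pairwise distinct readings. Here disjuncts may be repeated, and their existential variables are renamed apart.

By Lemma 5.3, the existence of a common heap is expressed by a computable disjunction of order types. Conjoin it with the pure parts and with the distinctness of the readings, and test the resulting Presburger formula for satisfiability. ∎

### 5.3. Decidability Theorem

**Theorem 5.5 (Decidability for Finite Ambiguity).** Validity is decidable for entailments of finite ambiguity with arrays, $\mathrm{ls}$, $\mathrm{dll}$, Presburger arithmetic and existential quantifiers. For such an entailment, the set of stores under which it holds is effectively Presburger definable.

*Proof.* Test $\mathrm{amb}(E)\le m$ for $m=1,2,\dots$ by Proposition 5.4, until the test succeeds. Then compute the formula of Proposition 5.1 and decide its universal closure. ∎

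## 6. Decidability of Finite Ambiguity

The search in Theorem 5.5 terminates only if the ambiguity is finite. This section shows that this can be checked in advance.

### 6.1. Chains of Profiles

Fix a disjunct $i$. The *profile* of a store that satisfies $\Pi\wedge\Pi_i$ is the vector of the values of $t$ and $t+1$, where $t$ ranges over $0$, the free variables of $E$, and the arguments of $\Sigma$ and $\Sigma_i$. The set of profiles is Presburger definable.

A *pattern* is an order type $\tau$ of a pair of profiles in which the free variables agree and some argument of an open atom differs. There are finitely many patterns. A *$\tau$-chain* is a sequence $z_1,\dots,z_k$ of profiles such that $(z_j,z_l)$ has type $\tau$ whenever $j<l$.

A chain is *realized* if the $2k$ formulas obtained by instantiating $\Sigma$ and $\Sigma_i$ with $z_1,\dots,z_k$ have a common model. We have:

$(**)$ $\mathrm{amb}(E)=\infty$ if and only if, for some $i$ and $\tau$, there are realized $\tau$-chains of every length.

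Indeed, a realized chain of length $k$ gives $k$ readings of one model of the antecedent. Conversely, sufficiently many readings of one model include many from the same disjunct. By Ramsey's theorem their profiles contain a long chain for some pattern. Since there are finitely many pairs $(i,\tau)$, one of them occurs for all lengths.

We treat the heaps and the arithmetic separately.

### 6.2. Realizing Long Chains

Suppose that $\tau$-chains of every length exist. The order type of a whole chain of length $k\ge2$ is determined by $\tau$ and $k$. By Lemma 5.3, either all chains of length $k$ are realized or none is, and we can decide which. In the first case we call $k$ *good*.

**Lemma 6.1.** One can compute $k_0$ such that, if $k_0$ is good, then every length is good.

*Proof.* For a chain $z_1,\dots,z_k$, take $V$ to consist of the values of the terms $t$ used to define profiles. Then $X$ is the set of all entries $z_j[p]$. We describe a skeleton by the following relations on the ordered set $\{1,\dots,k\}$.

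- For each position $p$, a unary relation says of $j$ that $z_j[p]\in D$.
- For each list atom $\alpha$ of $\Sigma$ or $\Sigma_i$ and all positions $p,q$, a ternary relation says of $(j,j',j'')$ that $z_{j'}[p]$ and $z_{j''}[q]$ both occur in the sequence of the $j$-th instance of $\alpha$, the former no later than the latter.

The signature does not depend on $k$. Let $\mathcal K$ be the class of finite ordered structures that describe skeletons in this way. It has two properties.

First, $\mathcal K$ is closed under nonempty substructures. To see this, drop the formulas of the omitted indices. Then use Lemma 5.2(1) to delete the cells that are not entries of the remaining profiles.

Second, a structure outside $\mathcal K$ has a substructure outside $\mathcal K$ with at most five elements. If the relations fail to describe a set and sequences of values, at most four indices witness this. A failure of (K1) or (K2) is witnessed by one instance and at most one cell. A failure of (K3) is witnessed by two instances, one cell, and the two required values. These failures persist in the substructure, because deleting other cells preserves being first, being last and being adjacent in a sequence.

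By Ramsey's theorem we can compute $k_0$ such that every structure of size $k_0$ has a five-element substructure $S$ in which the truth of each relation depends only on the order type of its arguments. If $k_0$ is good, we obtain such an $S$ in $\mathcal K$.

For any $k$, define the relations on $\{1,\dots,k\}$ by the same dependence on order types. Each substructure with at most five elements embeds in $S$, and so belongs to $\mathcal K$. Hence the whole structure belongs to $\mathcal K$, and $k$ is good. ∎

### 6.3. Existence of Long Chains

A *linear system* is a finite set of constraints $f(x)<g(x')$ or $f(x)\le g(x')$, where $f$ and $g$ are rational linear forms on $\mathbb Q^d$. A *chain* of the system is a sequence $x_1,\dots,x_k$ such that $(x_j,x_l)$ satisfies all constraints whenever $j<l$.

The idea of the next proof is to satisfy some constraints by a geometric sequence, to remove them, and to repeat.

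**Lemma 6.2.** It is decidable whether a linear system has chains of every length.

*Proof.* Call a vector $v$ a *move* of kind $0$, $+$ or $-$ if the corresponding condition below holds for all constraints $(f,g)$.

- Kind $0$: $f(v)\le g(v)$.
- Kind $+$: $g(v)>0$, or $g(v)=0\ge f(v)$.
- Kind $-$: $f(v)<0$, or $f(v)=0\le g(v)$.

A move of kind $0$ *settles* a constraint if $f(v)<g(v)$. A move of the other kinds settles it if $(f(v),g(v))\ne(0,0)$. The existence of a move that settles a given constraint is a Boolean combination of linear inequalities. It is therefore decidable, and it is the same over $\mathbb Q$ and $\mathbb R$.

Given a move, take $\rho=1$, $\rho$ large, or $\rho>0$ small, according to its kind. The sequence $(\rho^jv)_j$ satisfies the settled constraints strictly and the others with equality. Adding a large multiple of it to a finite chain for the unsettled constraints gives a chain for all constraints. So the settled constraints can be removed without changing the answer.

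Repeat this until no move settles a constraint. If no strict constraint remains, the zero sequence is a chain. It remains to show that otherwise the lengths of chains are bounded.

Suppose that they are unbounded. Factor out the common kernel of all forms. Then there is no nonzero move of kind $+$ or $-$, and every move of kind $0$ lies in
$$W=\{v\mid f(v)=g(v)\text{ for all constraints}\}.$$
Let $\pi$ be a linear projection onto $W$. The *reversed system* replaces $(f,g)$ by $(-g,-f)$. It has the reversed chains and the same $W$, and it exchanges the kinds $+$ and $-$. So it satisfies the same assumptions.

By Ramsey's theorem and compactness, some elementary extension of the ordered field $\mathbb R$ has an infinite chain $x_0,x_1,\dots$ that is *indiscernible*. This means that increasing tuples of the same length from the chain satisfy the same formulas with real parameters. Write $a\prec b$ if $|a|<\varepsilon|b|$ for every real $\varepsilon>0$, and $a=O(b)$ if $|a|\le C|b|$ for some real $C$.

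Put $w_j=x_j-\pi(x_0)$ for $j\ge1$. This is again an indiscernible chain. Its members are nonzero, since otherwise all would be zero and the strict constraint would fail.

**Case 1: $w_1\prec w_2$.** Call a form $f$ of the system *small* if $f(w_2)=O(w_1)$, and *large* otherwise. Some form is large, because the forms have no common kernel.

Project $w_2$ onto the common kernel of the small forms. This changes $w_2$ by $O(w_1)$, so the large forms keep their signs. Hence there is a real vector $v\ne0$ on which the small forms vanish and the large forms have the same signs as on $w_2$.

Consider a constraint $(f,g)$. If $g$ is large, then $f(w_1)\le g(w_2)$ forces $g(v)>0$. If $g$ is small, then $g(v)=0$, and $g(w_3)=O(w_1)$ by indiscernibility. From $f(w_2)\le g(w_3)$ we see that $f$ is small or $f(w_2)<0$, so $f(v)\le0$. Thus $v$ is a nonzero move of kind $+$, which is impossible.

**Case 2: $w_2\prec w_1$.** Apply Case 1 to $w_3,w_2,w_1$ and the reversed system.

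**Case 3: neither holds.** The ratios $|w_l|/|w_j|$ for $j<l$ all have the same standard part $\rho$, a positive real. Three indices give $\rho^2=\rho$, so $\rho=1$. The vectors $w_j/|w_j|$ also have a common standard part $v\ne0$.

Hence $w_1/|w_1|$ and $w_2/|w_1|$ both have standard part $v$. So $v$ is a move of kind $0$, and $\pi(v)=v$. It follows that $\pi(w_2-w_1)\prec\pi(w_1)$, that is,
$$\pi(x_2-x_1)\prec\pi(x_1-x_0).$$

This conclusion used only $x_0,\dots,x_3$. The same three cases, applied to $x_3,x_2,x_1,x_0$ and the reversed system, give $\pi(x_2-x_1)\prec\pi(x_3-x_2)$. By indiscernibility, $\pi(x_1-x_0)\prec\pi(x_2-x_1)$. This contradicts the displayed relation. ∎

**Lemma 6.3.** It is decidable whether $\tau$-chains of every length exist.

*Proof.* If $\tau$ gives its two profiles different order types, there is no chain of length 3. Otherwise restrict to the profiles of their common order type.

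Call a position $p$ *fixed* if $\tau$ says $z[p]=z'[p]$, and *moving* otherwise. If $\tau$ says $z[p]=z'[q]$ for moving $p$ and $q$, there is again no chain of length 3. In the remaining case, $\tau$ is equivalent on our profiles to a set $T$ of constraints of two forms:

- equalities $z[p]=z'[p]$ for the fixed positions;
- strict inequalities between $z[p]$ and $z'[q]$ for moving $p$ and $q$.

A Presburger definable set is effectively a finite union of linear sets $\{c+P\lambda\mid\lambda\in\mathbb N^d\}$ [10]. By the pigeonhole principle, it suffices to decide the question for each linear set.

Consider the linear system in $(\lambda,\lambda')$ which says that $\lambda'\ge0$ and that $(P\lambda,P\lambda')$ satisfies $T$. We claim that it has chains of every length exactly when the linear set has $\tau$-chains of every length.

Given a chain of the system, drop its first member and multiply the others by a large common multiple of their denominators. The strict inequalities then survive the addition of $c$, and we obtain a $\tau$-chain.

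Conversely, take a long $\tau$-chain in the linear set, and let $G$ exceed all differences between entries of $c$. Keep the members with indices $2G,4G,\dots$ that are at least $G$ steps from the end. Let $j<l$ be two kept indices.

A moving entry is a strictly monotone sequence of integers. So $z_{l-G}[q]$ and $z_{l+G}[q]$ lie on opposite sides of $z_l[q]$, each at distance at least $G$. All three numbers lie on the same side of $z_j[p]$. Hence every strict inequality of $T$ holds for $(z_j,z_l)$ with a margin of more than $G$, and it survives the subtraction of $c$. This gives a chain of the system.

The claim follows, and Lemma 6.2 completes the proof. ∎

### 6.4. Decidability Theorem

**Theorem 6.4 (Decidability of Finite Ambiguity).** It is decidable whether an entailment has finite ambiguity. If it does, its ambiguity can be computed.

*Proof.* For each disjunct $i$ and pattern $\tau$, decide by Lemma 6.3 whether $\tau$-chains of every length exist. If they do, compute $k_0$ from Lemma 6.1 and decide whether it is good. By $(**)$, the ambiguity is infinite exactly when both tests succeed for some $i$ and $\tau$. Otherwise Proposition 5.4 determines its value. ∎

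## 7. Conclusion

For symbolic heaps with arrays, lists and Presburger arithmetic, existential variables may occur in any position without loss of decidability, provided that the ambiguity is finite. This condition is itself decidable, and it contains the three earlier syntactic conditions. Under it, unroll collapse holds with a bound polynomial in the number of atoms and the ambiguity.

The condition is sufficient but not necessary. For example, $\mathrm{ls}(x,0)\vdash\exists y(\mathrm{ls}(x,y)*\mathrm{ls}(y,0))$ is plainly valid and has infinite ambiguity. We have not optimized the polynomial $B$, and we have not determined the complexity of computing the ambiguity. In view of Remark 3.4, it is also natural to ask whether validity stays decidable when the number of readings grows sublinearly in the size of the heap.
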